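\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\di}{\delta_{\inf}}
\newcommand{\ds}{\delta_{\sup}}

\title{A Short Proof of R-Linear Convergence for the\\ Barzilai--Borwein Step-Size Rules in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai--Borwein (BB) method need not decrease the objective or the gradient norm, and this has made its analysis laborious. Azmi and Kunisch proved that it converges R-linearly for uniformly convex quadratic problems in Hilbert spaces, however the two BB step-sizes are interleaved. We first derive their theorem from two scalar inequalities. The idea is to measure the gradient in a norm weighted by a large negative power of the Hessian. No induction over the spectrum and no compactness argument is needed, and the constants are explicit functions of the condition number. A two-sided version of the argument then gives local convergence for twice continuously differentiable functions, with the sharp rate threshold and for arbitrary interleaving. The mesh independence principle follows as well.
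\end{abstract}

\section{Introduction}

The behaviour of a gradient method is largely decided by its step-sizes. Barzilai and Borwein \cite{BB} proposed to take them from a secant condition and analysed the resulting method in two dimensions. For strictly convex quadratics on $\mathbb{R}^n$, convergence is due to Raydan \cite{Ray} and R-linear convergence to Dai and Liao \cite{DL}. Both proofs treat the eigencomponents of the gradient one after another. Li and Sun \cite{LS} shortened this induction considerably and obtained, for the first BB rule, the rate $1-1/\kappa$, where $\kappa$ is the condition number. Recently Yang and Yuan gave two further finite-dimensional proofs. One upgrades Raydan's theorem by compactness \cite{YYcone}. The other combines a Lyapunov function with compactness and an induction over the faces of a simplex \cite{YYlyap}.

In a Hilbert space the Hessian may have no eigenvectors. Azmi and Kunisch \cite{AK} overcame this by cutting the spectrum into short intervals and carrying the induction of \cite{DL} through them in four lemmas. For a fixed BB rule, Yang and Yuan \cite{YYsharp} identified the sharp rate threshold $(\kappa-1)/(\kappa+1)$, also in Hilbert spaces and locally for nonquadratic problems, by means of ergodic theory.

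We work in the setting of \cite{AK}. Let $\cH$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and consider the minimization of a function $\cF:\cH\to\mathbb{R}$ with gradient $\cG:\cH\to\cH$. For iterates $u_k$ write $\cG_k:=\cG(u_k)$, $\cS_k:=u_{k+1}-u_k$, $\cY_k:=\cG_{k+1}-\cG_k$, and
\begin{equation}\label{eq:rules}
\alpha_k^{BB1}:=\frac{(\cS_{k-1},\cY_{k-1})}{(\cS_{k-1},\cS_{k-1})},\qquad
\alpha_k^{BB2}:=\frac{(\cY_{k-1},\cY_{k-1})}{(\cS_{k-1},\cY_{k-1})}.
\end{equation}

\begin{algo}[BB-method]\label{alg}
Start either from (C1) two points $u_0\ne u_1$, or from (C2) a point $u_1$ and a number $\alpha_1>0$. For $k=1,2,\dots$, stop if $\cG_k=0$, and otherwise set
\[
u_{k+1}=u_k-\alpha_k^{-1}\cG_k .
\]
Apart from the prescribed $\alpha_1$ in C2, each $\alpha_k$ is chosen freely from $\{\alpha_k^{BB1},\alpha_k^{BB2}\}$.
\end{algo}

Our first contribution is a short proof of the main result of Azmi and Kunisch \cite[Theorem~2]{AK}, the global R-linear convergence of Algorithm~\ref{alg} for quadratic functions. If $\cA$ is the Hessian, we show that $V_k:=(\cA^{-p}\cG_k,\cG_k)$ satisfies
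\[
V_{k+1}\le(1-1/\kappa)^2\,V_k+\kappa^4(2-1/\kappa)^{-p}\,V_{k-1}.
\]
For large $p$ the two coefficients add up to less than one, and the theorem follows. The underlying mechanism is the one found in \cite{Ray,DL}: a step is long only if the preceding gradient has substantial weight in the lower part of the spectrum. Moments of spectral measures are also a classical tool for gradient methods without delay \cite{Aka,PWZ}. What is new, as far as we know, is that one moment of large negative order captures this mechanism on the whole spectrum at once. It replaces the inductions of \cite{AK,DL,LS,YYlyap} and the compactness arguments of \cite{YYsharp,YYlyap,YYcone}.

Our second contribution is a direct proof of the local theorem \cite[Theorem~3]{AK}, without comparing the iterates to those of a quadratic model. Here we use both $\cA^{-p}$ and $\cA^{p}$, and combine them through a weighted geometric mean that is due to Yang and Yuan \cite{YYsharp,YYlyap}. This also extends their sharp threshold from a fixed rule to arbitrary switching.

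Section~\ref{sec:quad} contains the complete proof for quadratic functions and is independent of what follows it. Section~\ref{sec:gen} treats general functions and the sharp rate, and Section~\ref{sec:mesh} mesh independence.

\section{Convergence Analysis}

From spectral theory we need only that the functional calculus preserves order. If $\cT$ is bounded and self-adjoint, and $f,g$ are continuous real functions on its spectrum $\sigma(\cT)$, then
\begin{equation}\label{eq:fc}
f\le g\ \text{ on }\sigma(\cT)\quad\Longrightarrow\quad (f(\cT)v,v)\le(g(\cT)v,v)\ \text{ for all }v\in\cH .
\end{equation}
If the algorithm stops, all estimates refer to the iterates generated until then.

\subsection{Quadratic Functions}\label{sec:quad}

Consider the problem
\begin{equation}\label{QP}\tag{QP}
\min_{u\in\cH}\ \cF(u):=\tfrac12(\cA u,u)-(b,u),
\end{equation}
where $b\in\cH$ and $\cA$ is a bounded self-adjoint operator with
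\begin{equation}\label{eq:bounds}
\di\,\cI\le\cA\le\ds\,\cI
\end{equation}
for some $0<\di<\ds$. Its solution is $u^*=\cA^{-1}b$. We put $\kappa:=\ds/\di$ and $\rho:=1-1/\kappa\in(0,1)$.

Since $\cY_{k-1}=\cA\cS_{k-1}$, the Cauchy--Schwarz inequality and $\cA^2\le\ds\cA$ give
\begin{equation}\label{eq:order}
\di\le\alpha_k^{BB1}\le\alpha_k^{BB2}\le\ds .
\end{equation}
Let $j_0:=1$ if $\alpha_1\in[\di,\ds]$, which is automatic under C1, and $j_0:=2$ otherwise. For $k\ge j_0$ the operator $\cT_k:=\cA/\alpha_k$ has its spectrum in $[1/\kappa,\kappa]=[1-\rho,\kappa]$, and
\begin{equation}\label{eq:rec}
\cG_{k+1}=(\cI-\cT_k)\cG_k,\qquad \|\cI-\cT_k\|\le\kappa .
\end{equation}
Finally, for $k\ge2$ the vector $\cS_{k-1}$ is a multiple of $\cG_{k-1}$, so that $\alpha_k\ge\alpha_k^{BB1}$ reads
\begin{equation}\label{eq:ray}
((\cI-\cT_k)\cG_{k-1},\cG_{k-1})\ge0 .
\end{equation}

\begin{theorem}\label{thm:main}
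Algorithm~\ref{alg}, applied to \eqref{QP} with any initial data, either reaches $u^*$ in finitely many steps or converges to $u^*$ R-linearly. More precisely, for every $\theta\in(\rho,1)$ there is a constant $C$, depending only on $\kappa$ and $\theta$, such that
\begin{equation}\label{eq:main}
\|\cG_k\|\le C\theta^{k-j}\|\cG_j\|\quad\text{and}\quad\|u_k-u^*\|\le C\theta^{k-j}\|u_j-u^*\|
\end{equation}
for all $k\ge j\ge j_0$.
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:key}
Let $p$ be a positive integer and $V_k:=(\cA^{-p}\cG_k,\cG_k)$. Then
\begin{equation}\label{eq:key}
V_{k+1}\le\rho^2V_k+\kappa^4(1+\rho)^{-p}\,V_{k-1}\qquad\text{for all }k>j_0 .
\end{equation}
\end{lemma}

\begin{proof}
For $t\in[1-\rho,\kappa]$ we have
\[
(1-t)^2t^{-p}\le\rho^2t^{-p}+\kappa^2(1+\rho)^{-p}
\qquad\text{and}\qquad
t^{-p}\ge1+p(1-t).
\]
In the first inequality, the first term on the right suffices if $t\le1+\rho$, and the second term suffices otherwise. The second inequality says that the convex function $t^{-p}$ lies above its tangent at $t=1$. We apply \eqref{eq:fc} with $\cT=\cT_k$, taking $v=\cG_k$ for the first inequality and $v=\cG_{k-1}$ for the second. By \eqref{eq:rec} and \eqref{eq:ray}, this gives
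\[
\alpha_k^pV_{k+1}\le\rho^2\alpha_k^pV_k+\kappa^2(1+\rho)^{-p}\|\cG_k\|^2
\qquad\text{and}\qquad
\alpha_k^pV_{k-1}\ge\|\cG_{k-1}\|^2 .
\]
Since $\|\cG_k\|\le\kappa\|\cG_{k-1}\|$ by \eqref{eq:rec}, inequality \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mu:=\theta^2-\rho^2\in(0,1)$ and choose $p$ with $\kappa^4(1+\rho)^{-p}\le\mu\theta^2$. Adding $\mu V_k$ to \eqref{eq:key} yields
\[
V_{k+1}+\mu V_k\le\theta^2(V_k+\mu V_{k-1})\qquad\text{for all }k>j_0 .
\]
Moreover $V_{j+1}\le\kappa^2V_j$ by \eqref{eq:rec}, because $\cT_j$ commutes with $\cA$. Hence $V_k\le(\kappa^2+1)\theta^{2(k-j-1)}V_j$ for $k\ge j\ge j_0$. Since
\[
\ds^{-p}\|\cG_k\|^2\le V_k\le\di^{-p}\|\cG_k\|^2\qquad\text{and}\qquad\cG_k=\cA(u_k-u^*),
\]
both estimates in \eqref{eq:main} hold with $C:=\theta^{-1}\kappa^{1+p/2}(\kappa^2+1)^{1/2}$.
\end{proof}

\begin{remark}[The first step]
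For an arbitrary $\alpha_1>0$ in C2, the estimates \eqref{eq:main} also hold for $j=1$ once $C$ is multiplied by $\theta^{-1}\max\{1,\ds/\alpha_1\}$. Some dependence on $\alpha_1$ is unavoidable, since $\|\cG_2\|\to\infty$ as $\alpha_1\downarrow0$.
\end{remark}

\begin{remark}[Explicit constants]
If $C\theta^m\le\frac12$, then any $m$ consecutive steps from index $j_0$ on halve the gradient and the error. This is the uniform estimate behind the analysis in \cite{AK}; see Lemma~4 there. For $\kappa\ge2$ we may take $\theta=\sqrt\rho$ and $p=\lceil\log(4\kappa^5)/\log(3/2)\rceil$, because then $\mu\theta^2=\rho^2/\kappa\ge1/(4\kappa)$ and $1+\rho\ge3/2$. Thus a reduction by a factor $\epsilon\in(0,1)$ takes $O\big(\kappa\log^2\kappa+\kappa\log(1/\epsilon)\big)$ steps. In comparison, the number $m$ constructed in \cite{AK} grows at least exponentially with $\kappa$.
\end{remark}

\subsection{General Objective Function}\label{sec:gen}

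We now drop the assumption that $\cF$ is quadratic, and at the same time lower the threshold $\rho$ to
\[
q:=\frac{\kappa-1}{\kappa+1}.
\]
The open ball of radius $\tau$ about $u^*$ is denoted by $U_\tau$.

\begin{theorem}\label{thm:local}
Let $\cF$ be twice continuously Fr\'echet differentiable near a local minimizer $u^*$, and let its Hessian $\cA$ at $u^*$ satisfy \eqref{eq:bounds}. For every $\theta\in(q,1)$ there are $\zeta,C>0$ such that, for all $u_0\ne u_1$ in $U_\zeta$, Algorithm~\ref{alg} is well defined and \eqref{eq:main} holds for all $k\ge j\ge1$.
\end{theorem}

In \cite[Theorem~3]{AK} this is obtained for some $\theta<1$ and a locally Lipschitz Hessian. In \cite{YYsharp} every $\theta\in(q,1)$ is reached for a fixed rule, assuming only strict differentiability of $\cG$ at $u^*$. We first prove a two-sided and perturbed counterpart of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:two}
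Let $\cA$ be self-adjoint with \eqref{eq:bounds}, and let $\theta\in(q,1)$. There are $\eta>0$ and $C_0=C_0(\kappa,\theta)\ge1$ with the following property. Suppose that Algorithm~\ref{alg} has generated $u_1,\dots,u_n$ with $\alpha_1\in[\di,\ds]$, and that for $1\le k<n$ there are self-adjoint operators $\cB_k$ such that
\begin{equation}\label{eq:secant}
\cY_k=\cB_k\cS_k,\qquad\di\,\cI\le\cB_k\le\ds\,\cI,\qquad\|\cB_k-\cA\|\le\eta .
\end{equation}
Then $\|\cG_n\|\le C_0\theta^{n-1}\|\cG_1\|$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Put $\mu:=(\theta-q)/3$, fix a positive integer $p$ with $2\kappa^3(1+\mu)^{-p}\le\mu^2$, and define two norms by $|v|_\pm:=\|\cA^{\pm p}v\|$. Choose $\eta\le\mu\kappa^{-p}\di$ so small that $\|\cB-\cA\|\le\eta$ implies $\|\cB^{\pm p}\cA^{\mp p}\|\le2$. This is possible because products and inverses are continuous in the operator norm. By \eqref{eq:secant}, the derivation of \eqref{eq:order} and \eqref{eq:rec} still applies, and for $1\le k<n$ it gives
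\[
\alpha_k\in[\di,\ds],\qquad\cG_{k+1}=(\cI-\cB_k/\alpha_k)\cG_k,\qquad\|\cG_{k+1}\|\le\kappa\|\cG_k\| .
\]

Let $2\le k<n$. The spectrum of $\cT_k=\cA/\alpha_k$ lies in $[1-r_k^-,1+r_k^+]$, where
\[
r_k^-:=1-\di/\alpha_k\ge0,\qquad r_k^+:=\ds/\alpha_k-1\ge0 .
\]
On this interval
\[
|1-t|\,t^{\pm p}\le(r_k^\pm+\mu)\,t^{\pm p}+\kappa(1+\mu)^{-p},
\]
since the first term on the right suffices if $t^{\pm1}\ge(1+\mu)^{-1}$, and the second otherwise. Applying \eqref{eq:fc} to the squares of both sides, and then the triangle inequality, we obtain
\[
|(\cI-\cT_k)\cG_k|_\pm\le(r_k^\pm+\mu)|\cG_k|_\pm+\kappa(1+\mu)^{-p}\alpha_k^{\pm p}\|\cG_k\| .
\]
The vector $\cG_{k+1}$ differs from $(\cI-\cT_k)\cG_k$ by $\alpha_k^{-1}(\cA-\cB_k)\cG_k$, whose $|\cdot|_\pm$-norm is at most $\di^{-1}\kappa^p\eta|\cG_k|_\pm\le\mu|\cG_k|_\pm$. Therefore
\begin{equation}\label{eq:step}
|\cG_{k+1}|_\pm\le(r_k^\pm+2\mu)|\cG_k|_\pm+\kappa^2(1+\mu)^{-p}\alpha_k^{\pm p}\|\cG_{k-1}\| .
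\end{equation}

To bound the last term, write $\cB:=\cB_{k-1}$, $w_-:=\cG_{k-1}$ and $w_+:=\cB^{1/2}\cG_{k-1}$. The Rayleigh quotients of $\cB$ at $w_-$ and $w_+$ are $\alpha_k^{BB1}$ and $\alpha_k^{BB2}$, respectively. Hence $\pm((\cB/\alpha_k-\cI)w_\pm,w_\pm)\ge0$. The tangent inequality $t^{\pm2p}\ge1\pm2p(t-1)$, applied to $\cB/\alpha_k$, now yields $\alpha_k^{\pm p}\|w_\pm\|\le\|\cB^{\pm p}w_\pm\|$. As $\|\cB^{1/2}\|\|\cB^{-1/2}\|\le\kappa$, it follows that
\[
\alpha_k^{\pm p}\|\cG_{k-1}\|\le\kappa\|\cB^{\pm p}\cG_{k-1}\|\le2\kappa|\cG_{k-1}|_\pm .
\]
By the choice of $p$, the last term of \eqref{eq:step} is thus at most $\mu^2|\cG_{k-1}|_\pm$. Consequently $W_k^\pm:=|\cG_k|_\pm+\mu|\cG_{k-1}|_\pm$ satisfies
\[
W_{k+1}^\pm\le(r_k^\pm+3\mu)\,W_k^\pm\qquad\text{for }2\le k<n .
\]

We combine the two signs with the weights of \cite[Lemma~3]{YYsharp}. For $\omega:=\kappa/(\kappa+1)$ we have $\omega r_k^-+(1-\omega)r_k^+=q$, whatever the value of $\alpha_k$. By the weighted arithmetic--geometric mean inequality, $W_k:=(W_k^-)^\omega(W_k^+)^{1-\omega}$ satisfies $W_{k+1}\le(q+3\mu)W_k=\theta W_k$. With $c:=\ds^{-p\omega}\di^{p(1-\omega)}$ we conclude that
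\[
c\|\cG_n\|\le W_n\le\theta^{n-2}W_2\le\theta^{n-2}c\,\kappa^p(\kappa+1)\|\cG_1\| .
\]
This is the claim with $C_0:=\kappa^p(\kappa+1)/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Decrease $\di$ and increase $\ds$ slightly, keeping $q<\theta$, and take $\eta$ and $C_0$ from Lemma~\ref{lem:two}. By continuity there is $\tau>0$ such that on $U_\tau$ the Hessian $\cG'$ satisfies the widened bounds \eqref{eq:bounds} and lies within distance $\eta$ of $\cA$. For $u,v\in U_\tau$ we have
\[
\cG(u)-\cG(v)=\cB(u-v),\qquad\cB:=\int_0^1\cG'(v+s(u-v))\,ds,
\]
and the self-adjoint operator $\cB$ inherits both properties. So, as long as the iterates lie in $U_\tau$, condition \eqref{eq:secant} holds, and the step-sizes are well defined and belong to $[\di,\ds]$. Taking $v=u^*$ also gives
\begin{equation}\label{eq:equiv}
\di\|u-u^*\|\le\|\cG(u)\|\le\ds\|u-u^*\|\qquad\text{for }u\in U_\tau .
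\end{equation}
Set $\zeta:=\tau/(2\kappa C_0)$. If $u_0,\dots,u_n\in U_\tau$ with $n\ge1$ and $\cG_n\ne0$, then \eqref{eq:equiv} and Lemma~\ref{lem:two} show that
\[
\|u_{n+1}-u^*\|\le2\di^{-1}\|\cG_n\|\le2\di^{-1}C_0\|\cG_1\|\le2\kappa C_0\|u_1-u^*\|<\tau .
\]
Hence all iterates stay in $U_\tau$. Lemma~\ref{lem:two}, applied to the run that starts from $u_j$ and $\alpha_j$, and \eqref{eq:equiv} now give \eqref{eq:main} with $C:=\kappa C_0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Theorem~\ref{thm:main} holds for every $\theta\in(q,1)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:two} with $\cB_k=\cA$ to the run that starts from $u_j$ and $\alpha_j$.
\end{proof}

\begin{remark}
The threshold $q$ cannot be lowered, as a known example shows \cite{LS,YYsharp}. Take $\cA=\operatorname{diag}(\di,\ds)$, $\cG_1=(1,1)^\top$ and $\alpha_1=(\di+\ds)/2$. The first BB rule reproduces this step-size forever, and $\|\cG_k\|=q^{k-1}\|\cG_1\|$.
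\end{remark}

\section{Mesh Independence Principle}\label{sec:mesh}

We close by checking that \eqref{eq:main} supplies what is needed for the mesh independence principle \cite[Theorem~6]{AK}. The setting and the limit argument are those of \cite{AK}.

For $h>0$, let $\cH^h$ be a finite-dimensional space with inner product $(\cdot,\cdot)_h$, and let $\mathbb{P}^h:\cH^h\to\cH$ be linear. We write $v^h\to v$ if $\|\mathbb{P}^hv^h-v\|\to0$ as $h\downarrow0$. Let $\{u_k\}_k$ be a run started with C1 to which Theorem~\ref{thm:main} or Theorem~\ref{thm:local} applies. Let $\{u_k^h\}_k$ be generated in $\cH^h$ with a map $\cG^h:\cH^h\to\cH^h$ in place of $\cG$, using the same rule from \eqref{eq:rules} at each step. We assume:
\begin{itemize}
\item[A1:] $v^h\to v$ and $w^h\to w$ imply $(v^h,w^h)_h\to(v,w)$.
\item[A2:] For every $k\ge0$, $v^h\to u_k$ implies $\cG^h(v^h)\to\cG_k$.
\end{itemize}
Denote by $k^*(\epsilon)$ and $k_h^*(\epsilon)$ the first indices $k\ge1$ with $\|\cG_k\|<\epsilon$ and $\|\cG^h(u_k^h)\|_h<\epsilon$, respectively.

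\begin{theorem}
Assume A1, A2, and $u_i^h\to u_i$ for $i=0,1$. Let $\ell$ be a positive integer with $C\theta^\ell<1$, where $C$ and $\theta$ are as in \eqref{eq:main}. Then for every $\epsilon>0$ and all sufficiently small $h$,
\[
k^*(\epsilon)-\ell\le k_h^*(\epsilon)\le k^*(\epsilon).
\]
\end{theorem}

\begin{proof}
For $1\le k<k^*(\epsilon)$ all inner products in \eqref{eq:rules} are positive. By induction, A1 and A2 therefore imply for each $k\le k^*(\epsilon)$ that $u_k^h$ is defined for small $h$, that $u_k^h\to u_k$, and that $\|\cG^h(u_k^h)\|_h\to\|\cG_k\|$. Taking $k=k^*(\epsilon)$ gives the upper bound. If $1\le k<k^*(\epsilon)-\ell$, then $\|\cG_k\|>\|\cG_{k+\ell}\|\ge\epsilon$ by \eqref{eq:main}. For small $h$ we thus have $\|\cG^h(u_k^h)\|_h>\epsilon$ at these finitely many indices, which gives the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aka} Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. \textbf{11}(1), 1--16 (1959)

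\bibitem{AK} Azmi, B., Kunisch, K.: Analysis and performance of the Barzilai--Borwein step-size rules for optimization problems in Hilbert spaces. arXiv:1806.10974 (2018). Statement numbers refer to this preprint.

\bibitem{BB} Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. \textbf{8}(1), 141--148 (1988)

\bibitem{DL} Dai, Y.-H., Liao, L.-Z.: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. \textbf{22}(1), 1--10 (2002)

\bibitem{LS} Li, D., Sun, R.: On a faster R-linear convergence rate of the Barzilai--Borwein method. arXiv:2101.00205 (2021)

\bibitem{PWZ} Pronzato, L., Wynn, H.P., Zhigljavsky, A.A.: Asymptotic behaviour of a family of gradient algorithms in $\mathbb{R}^d$ and Hilbert spaces. Math. Program. \textbf{107}(3), 409--438 (2006)

\bibitem{Ray} Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. \textbf{13}(3), 321--326 (1993)

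\bibitem{YYsharp} Yang, S., Yuan, Y.-X.: The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb{R}^d$ and Hilbert spaces. arXiv:2608.07839 (2026)

\bibitem{YYlyap} Yang, S., Yuan, Y.-X.: Lyapunov functions and R-linear convergence for quadratic Barzilai--Borwein dynamics. arXiv:2609.12084 (2026)

\bibitem{YYcone} Yang, S., Yuan, Y.-X.: R-linear convergence of Barzilai--Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100 (2026)

\end{thebibliography}

\end{document}
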